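# Active set quasi-Newton projection methods for Lipschitz monotone equations without a bound on the matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The active set quasi-Newton method of Yu and Li for bound constrained monotone equations was analysed under the assumption that its BFGS matrices stay bounded. We ask whether the secant equation can replace this assumption. Let the mapping be Lipschitz and monotone on $\mathbb R^n$ with a feasible zero, and let the parameters of the method lie in fixed ranges. The answer then depends on how the matrix is restricted to the inactive variables. With the Schur complement, every symmetric positive semidefinite secant update gives convergence of the whole sequence, a best residual $O(k^{-1/2})$, and R-linear convergence under a local error bound. With the principal submatrix, all these updates fail on a smooth planar problem, from an open set of starting points. For BFGS with the principal submatrix we find an exact threshold: the method converges when the mapping is uniformly monotone of order at most 3 on bounded sets, and it can fail for every order greater than 3.

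**Keywords:** monotone equations; active set; secant equation; Schur complement; projection; global convergence

**Mathematics Subject Classification:** 65K05, 65H10, 90C53

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n \mid \underline x_i\le x_i\le \overline x_i,\ i=1,\dots,n\},\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous, and $-\infty\le\underline x_i<\overline x_i\le+\infty$.

The projection method of Solodov and Svaiter [1] uses a Newton type direction to find a hyperplane separating the current point from the solutions, and then projects onto that hyperplane. Wang, Wang and Xu [2] added convex constraints. Yu and Li [3] combined this technique with the active sets of Kanzow [4] and the BFGS formula, so that a linear system is solved only for the inactive variables. Their matrices satisfy the secant equation

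$$B_{k+1}s_k=y_k,\qquad s_k=x^{k+1}-x^k,\quad y_k=F(x^{k+1})-F(x^k).\tag{1.2}$$

Their convergence theorem assumes that $\{B_k\}$ is bounded. This is an assumption on the run rather than on the problem. A positive semidefinite solution of (1.2) has norm at least $\|y_k\|^2/y_k^Ts_k$, and monotonicity does not bound this quotient.

Other analyses control the direction in other ways. The general theory of derivative-free projection methods requires $-\langle F(x^k),d^k\rangle\ge C^{-1}\|F(x^k)\|^2$ at every iteration; see [5]. Jiang and Mokhtari [6] obtain global rates for unconstrained equations by replacing the secant update with an online learning update that keeps the matrices bounded. The closest result that we know is due to Zhou and Li [7], who prove convergence of a BFGS projection method without assuming bounded matrices. Their problem is unconstrained, they update along the trial step, and they add a positive multiple of that step to $y_k$. Their argument uses special properties of the BFGS formula.

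In [3] the update is made along the *projected* step. This suggests a question: does the projection step make the matrix correct itself, and does the correction survive the removal of the active variables?

We show that the correction does occur, for any positive semidefinite secant update. After a poor direction, the projected step is almost parallel to the residual. Equation (1.2) then bounds the next matrix in the direction that matters. The Schur complement of the active block inherits this bound, whereas the principal submatrix need not. Assuming that (1.1) is solvable and that the parameters lie in fixed ranges, we prove the following.

1. With the Schur complement, the method converges for every positive semidefinite secant update, at a rate that does not depend on the matrices (Theorem 3.3). This covers DFP and limited memory updates as well as BFGS. It also covers the method of [3] when there are no bounds.
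2. With the principal submatrix, every positive semidefinite secant update can converge to a point that is not a solution (Theorem 4.1).
3. With the principal submatrix and BFGS, uniform monotonicity of order 3 guarantees convergence, and no larger order does (Theorems 3.4 and 4.3).

Here $F$ is *uniformly monotone of order* $2+\theta$, $\theta\ge0$, if on each bounded set
$$\langle F(x)-F(x'),x-x'\rangle\ge\varkappa\|x-x'\|^{2+\theta}$$
for some $\varkappa>0$. Our counterexamples do not contradict the theorem of [3]. They show that its boundedness assumption cannot be deleted.

Section 2 states the algorithm and Section 3 proves the convergence results. Section 4 contains the counterexamples, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean and spectral norms and $E$ for the identity matrix. Positive (semi)definite matrices are always symmetric.

## 2. Algorithm

Let $P_\Omega$ be the projection onto $\Omega$. At an iterate $x^k\in\Omega$ put $g^k=F(x^k)$ and

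$$\delta_k=\min\{\delta,c\sqrt{\|g^k\|}\},\qquad 
\mathcal A_k=\{i\mid x_i^k-\underline x_i\le\delta_k\ \text{ or }\ \overline x_i-x^k_i\le\delta_k\}.$$

Let $\mathcal I_k$ be the complement of $\mathcal A_k$. We drop the index $k$ from these sets when it is clear.

A positive semidefinite $n\times n$ matrix $B$ can be reduced to the inactive variables in two ways:

$$\text{(P)}\quad R=B_{\mathcal{II}},\qquad\qquad
\text{(S)}\quad R=B_{\mathcal{II}}-B_{\mathcal{IA}}B_{\mathcal{AA}}^{+}B_{\mathcal{AI}},$$

where $^+$ denotes the pseudoinverse. Both matrices are positive semidefinite, and they coincide if $\mathcal A=\emptyset$. The Schur complement (S) satisfies

$$v^TRv=\min\{w^TBw\mid w_{\mathcal I}=v\}.\tag{2.1}$$

**Algorithm 2.1.**

**(S.0)** Choose rule (P) or (S), $x^0\in\Omega$, a positive definite $B_0$, $\beta,\lambda\in(0,1)$ and $\delta,c>0$. Choose $\mu_k\in[\underline\mu,\overline\mu]\subset(0,\infty)$ and $\rho_k\in[0,\overline\rho]$ with $\overline\rho<1$. Put $\nu_k=(1-\rho_k)\mu_k$ and $k=0$.

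**(S.1)** If $g^k=0$, stop.

**(S.2)** Let $R_k$ be the reduction of $B_k$. Compute $d^k$ from
$$d^k_{\mathcal A}=-g^k_{\mathcal A}/\nu_k,\qquad (R_k+\mu_kE)d^k_{\mathcal I}=-g^k_{\mathcal I}+e_k,\qquad \|e_k\|\le\rho_k\mu_k\|d^k_{\mathcal I}\|.\tag{2.2}$$

**(S.3)** Put $z^k=x^k+\alpha_kd^k$, where $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ for which
$$-\langle F(z^k),d^k\rangle\ge\lambda\nu_k\|d^k\|^2.\tag{2.3}$$

**(S.4)** Put
$$t_k=\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2},\qquad x^{k+1}=P_\Omega[x^k-t_kF(z^k)].$$

**(S.5)** Choose a positive semidefinite $B_{k+1}$ with
$$s_k^TB_{k+1}s_k\le\kappa\|s_k\|^2,\tag{2.4}$$
where $\kappa$ is independent of $k$. Increase $k$ by one and go to (S.1).

If $F$ is $L$-Lipschitz, the secant equation implies (2.4) with $\kappa=L$. The main example is the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2.5}$$

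A fraction whose numerator and denominator both vanish is read as zero. If a formula is undefined because $y_k^Ts_k=0$, one may use $y_k+s_k$ in place of $y_k$ at that step, which preserves (2.4). An indefinite or nonsymmetric secant matrix $\widetilde B$ can be used through $B=(\widetilde B^T\widetilde B)^{1/2}$, since $\|Bs\|=\|\widetilde Bs\|$.

The reduced system of [3] is printed with the full matrix $B_k$. We read it as using $(B_k)_{\mathcal{II}}$, in agreement with the block $F'(x^k)_{\mathcal{II}}$ that it replaces there. With this reading, the method of [3] is Algorithm 2.1 with (P) and (2.5).

Rule (S) does not enlarge the linear system. If $H=B_k^{-1}$ is stored, then $R_k=(H_{\mathcal{II}})^{-1}$, and the exact system becomes $(E+\mu_kH_{\mathcal{II}})d_{\mathcal I}=-H_{\mathcal{II}}g_{\mathcal I}$. Restricting the inverse matrix in this way is a known device in bound constrained minimization [8, 9].

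## 3. Convergence

**Assumption (A).** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and the solution set $X^*$ of (1.1) is nonempty.

We assume monotonicity outside $\Omega$ because $z^k$ may be infeasible. We consider only infinite runs, since a finite run ends at a solution. The letter $C$ denotes positive constants that may change from line to line. Up to and including Theorem 3.3, they depend only on $L$, $\kappa$, $\operatorname{dist}(x^0,X^*)$ and the scalar parameters. In particular, they do not depend on $n$ or on the matrices.

We measure the quality of the direction by

$$r_k=-\frac{\langle g^k,d^k\rangle}{\|g^k\|^2}.$$

Put $\ell_k=t_k\|F(z^k)\|$. Let $M_k$ be block diagonal, with the block $\nu_kE$ on $\mathcal A_k$ and the block $R_k+\mu_kE$ on $\mathcal I_k$.

**Lemma 3.1.** *Under (A), steps (S.2)–(S.4) are well defined, $\alpha_k\ge C^{-1}$ and $\|g^k\|\le C$. For all $w\in\mathbb R^n$ and $x^*\in X^*$,*

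$$\nu_k\|d^k\|^2\le r_k\|g^k\|^2,\tag{3.1}$$
$$\langle g^k,w\rangle^2\le Cr_k\|g^k\|^2\,w^TM_kw,\tag{3.2}$$
$$C^{-1}r_k\|g^k\|\le\ell_k\le\|d^k\|,\tag{3.3}$$
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\ell_k^2-2t_k\langle F(z^k),z^k-x^*\rangle.\tag{3.4}$$

*Proof.* Omit the index $k$ and extend $e$ by zero, so that $Md=-g+e$. If $d=0$, then $e=0$ and $g=0$, which is excluded. We have

$$-\langle g,d\rangle\ge d^TMd-\rho\mu\|d_{\mathcal I}\|^2\ge\max\{\nu\|d\|^2,\ (1-\rho)d^TMd\}.$$

This proves (3.1), and also $\|d\|\le\|g\|/\nu$. By the Cauchy–Schwarz inequality,

$$|\langle g,w\rangle|\le|d^TMw|+\rho\mu\|d_{\mathcal I}\|\|w_{\mathcal I}\|\le2\,(d^TMd)^{1/2}(w^TMw)^{1/2},$$

which gives (3.2).

Since $-\langle F(x+\alpha d),d\rangle\ge(\nu-\alpha L)\|d\|^2$, the line search ends with $\alpha\ge\min\{1,\beta(1-\lambda)\nu/L\}$. Put $W=-\langle F(z),d\rangle>0$. Lipschitz continuity and (2.3) give

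$$r\|g\|^2\le W+L\|d\|^2\le\Big(1+\frac L{\lambda\nu}\Big)W,\qquad 0<\|F(z)\|\le\Big(1+\frac L\nu\Big)\|g\|.$$

As $\ell=\alpha W/\|F(z)\|$, we obtain (3.3).

The right side of (3.4) equals $\|x-tF(z)-x^*\|^2$, so (3.4) follows from the nonexpansiveness of $P_\Omega$. Its last inner product is nonnegative by monotonicity. Hence $\|g^k\|\le L\operatorname{dist}(x^0,X^*)$. □

As in [1], inequality (3.4) shows that $\{x^k\}$ is bounded and that $\sum\ell_k^2\le\operatorname{dist}(x^0,X^*)^2$. If $\inf_k\|g^k\|=0$, some accumulation point belongs to $X^*$, and (3.4) makes the whole sequence converge to it.

The next lemma describes the correction that follows a poor direction.

**Lemma 3.2.** *Under (A), there is $\bar r\ge C^{-1}$ with the following property. If $r_k\le\bar r$, then $w=-s_k/t_k$ satisfies*

$$\|w-g^k\|+\|g^{k+1}-g^k\|+\|F(z^k)-g^k\|\le(\overline\mu+4L)\|d^k\|\le\tfrac14\|g^k\|,\tag{3.5}$$

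*and*

$$\frac1{r_{k+1}}\le C\quad\text{under (S)},\qquad\qquad
\frac1{r_{k+1}}\le C\big(1+\|B_{k+1}\|(r_k+r_{k+1})\big)\quad\text{under (P)}.\tag{3.6}$$

*Proof.* By (3.1), $\|d^k\|\le C\sqrt{\bar r}\,\|g^k\|$. Since $\|g^k\|\le C$, we also have $\|g^k\|\le C\delta_k$. Choose $\bar r$ so small that $\|d^k\|\le\delta_k$ and the last inequality of (3.5) holds.

By (3.3), the vector $t_kF(z^k)$ has length at most $\delta_k$. Thus $P_\Omega$ does not act on the inactive coordinates, and $w_i=F_i(z^k)$ for $i\in\mathcal I_k$. For $i\in\mathcal A_k$, the number $w_i$ lies between $0$ and $F_i(z^k)$. Therefore

$$\|w-F(z^k)\|\le\|F(z^k)_{\mathcal A_k}\|\le\|g^k_{\mathcal A_k}\|+L\|d^k\|\le(\overline\mu+L)\|d^k\|.$$

Both $\|z^k-x^k\|$ and $\|s_k\|$ are at most $\|d^k\|$, and (3.5) follows.

By (3.5), $\langle g^{k+1},w\rangle\ge\frac12\|g^k\|^2$, and the norms of $w$ and $g^{k+1}$ lie between $\frac34\|g^k\|$ and $\frac54\|g^k\|$. Apply (3.2) at iteration $k+1$. With $\mathcal I=\mathcal I_{k+1}$ and $\mathcal A=\mathcal A_{k+1}$, it gives

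$$\frac1{r_{k+1}}\le C\Big(1+\frac{w_{\mathcal I}^TR_{k+1}w_{\mathcal I}}{\|w\|^2}\Big).$$

Under (S), (2.1) and (2.4) give $w_{\mathcal I}^TR_{k+1}w_{\mathcal I}\le w^TB_{k+1}w\le\kappa\|w\|^2$.

Under (P), write $(w_{\mathcal I},0)=w-(0,w_{\mathcal A})$ to get

$$w_{\mathcal I}^TR_{k+1}w_{\mathcal I}\le2\kappa\|w\|^2+2\|B_{k+1}\|\|w_{\mathcal A}\|^2.$$

Moreover,
$$\|w_{\mathcal A}\|\le\|g^{k+1}_{\mathcal A}\|+\|w-g^{k+1}\|\le C(\|d^{k+1}\|+\|d^k\|).$$
By (3.1), $\|w_{\mathcal A}\|^2\le C(r_k+r_{k+1})\|w\|^2$. This proves (3.6). □

**Theorem 3.3.** *Assume (A). Run Algorithm 2.1 with rule (S) and any matrices allowed by (S.5). Then $\{x^k\}$ converges to a point $x^\infty\in X^*$, each iteration uses at most $C$ evaluations of $F$, and*

$$\min_{0\le j\le k}\|F(x^j)\|\le\frac C{\sqrt k}\qquad(k\ge1).$$

*If there is $\varkappa>0$ such that $\|F(x)\|\ge\varkappa\operatorname{dist}(x,X^*)$ for all $x\in\Omega$ near $x^\infty$, then the convergence is R-linear.*

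*Proof.* Lemma 3.2 gives $\max\{r_k,r_{k+1}\}\ge C^{-1}$ for every $k$. Put $D_k=\operatorname{dist}(x^k,X^*)$. By (3.3) and (3.4),

$$D_{k+2}^2\le D_k^2-C^{-1}\min\{\|g^k\|^2,\|g^{k+1}\|^2\}.\tag{3.7}$$

Summing over even $k$ proves the residual bound, and convergence follows. The bound on the evaluations follows from $\alpha_k\ge C^{-1}$.

The sequence $\{D_k\}$ is nonincreasing. Under the error bound, (3.7) therefore gives $(1+\varkappa^2/C)D_{k+2}^2\le D_k^2$ for large $k$. Finally, (3.4) implies $\|x^k-x^\infty\|\le2D_k$. □

For rule (P) we use the following condition: on each bounded set there is $\varkappa>0$ with

$$\langle F(x)-F(x'),x-x'\rangle\ge\varkappa\|F(x)-F(x')\|^2\,\|x-x'\|.\tag{3.8}$$

Every Lipschitz mapping that is uniformly monotone of order at most 3 satisfies (3.8). So does every $L$-Lipschitz gradient of a convex function, because the left side is then at least $\|F(x)-F(x')\|^2/L$ [10].

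The trace estimate in the next proof goes back to Powell [11], who also allowed linear growth of the matrices in trust region methods [12].

**Theorem 3.4.** *Assume (A), and run Algorithm 2.1 with rule (P). Then $\{x^k\}$ converges to a solution in each of the following cases:*

*(i) $\sum_k(1+\|B_k\|)^{-1}=\infty$;*

*(ii) $F$ satisfies (3.8) and the matrices are generated by (2.5).*

*Proof.* Suppose that $\inf_k\|g^k\|>0$. Constants may now depend on the run. By (3.3), $\sum r_k^2<\infty$, so Lemma 3.2 applies for all large $k$.

(i) Multiply (3.6) by $r_{k+1}$. Since $r_{k+1}\to0$, for large $k$ we obtain

$$\tfrac12\le C\|B_{k+1}\|\,r_{k+1}(r_k+r_{k+1}).$$

Hence $\sum(1+\|B_k\|)^{-1}<\infty$, a contradiction.

(ii) By (3.8), $y_k^Ts_k=0$ implies $y_k=0$. Thus (2.5) is always defined, preserves positive semidefiniteness and satisfies (1.2).

Fix $x^*\in X^*$. The points $z^k$ are bounded. For large $k$, (3.5) gives $\|F(z^k)\|\ge C^{-1}$, and so $\|z^k-x^*\|\ge C^{-1}$. Condition (3.8) yields $\langle F(z^k),z^k-x^*\rangle\ge C^{-1}$. It follows from (3.4) that $\sum t_k<\infty$. By (3.3) and (3.5), $t_k\ge C^{-1}r_k$ and $\|s_k\|\ge C^{-1}t_k$ for large $k$. Consequently

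$$\sum_kr_k<\infty,\qquad\|s_k\|\ge C^{-1}r_k\quad\text{for large }k.$$

Put $T_k=\operatorname{tr}B_k$. By (2.5), (3.8) and (3.6), for large $k$,

$$T_{k+1}\le T_k+\frac1{\varkappa\|s_k\|}\le T_k+\frac C{r_k}\le\big(1+C(r_{k-1}+r_k)\big)T_k+C.$$

The product of the factors $1+C(r_{k-1}+r_k)$ converges. Hence $\|B_k\|\le T_k=O(k)$, and (i) gives a contradiction. □

## 4. Counterexamples

We analyse two problems exactly, without numerical computation. In this section

$$\Omega=\mathbb R\times[0,\infty),\qquad x^k=(u_k,v_k),\qquad\delta_*=\min\{\delta,c/2\}.$$

We use rule (P), exact solves $e_k=0$, and constant parameters $\mu_k=\mu$, $\rho_k=\rho$, $\nu_k=\nu\le\mu$. The values of $\beta,\lambda,\delta,c,\mu,\rho$ are arbitrary within the ranges of (S.0).

Suppose that $0<v_k\le\delta_*$ and $g_1^k\ge1/2$. Then $\mathcal I_k=\{1\}$ and $\mathcal A_k=\{2\}$, so

$$d^k=-(p_k,q_k),\qquad p_k=\frac{g_1^k}{(B_k)_{11}+\mu},\qquad q_k=\frac{g^k_2}\nu.\tag{4.1}$$

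If $\alpha_k=1$ and $F(z^k)$ is a positive multiple of $(1,\sigma_k)$, then

$$x^{k+1}=x^k-h_k(1,\sigma_k),\qquad h_k=\frac{p_k+\sigma_kq_k}{1+\sigma_k^2},\tag{4.2}$$

provided that this point belongs to $\Omega$.

**Problem 1.** Let $U=6/\mu$. Let $\chi$ be a smooth increasing function with bounded derivative such that $\chi(u)=u^5$ for $|u|\le2U$. For $\varepsilon>0$ put

$$F(u,v)=\big(1-\varepsilon v+\varepsilon^5\chi(u),\ \varepsilon u\big).$$

The linear part is skew-symmetric, so $F$ is monotone. It is also smooth and Lipschitz, and its only zero is $(0,1/\varepsilon)\in\operatorname{int}\Omega$.

**Theorem 4.1.** *For all sufficiently small $\varepsilon$, the following holds in Problem 1. Let $x^0\in(U,2U)\times(\delta_*/2,\delta_*)$, let $B_0$ be any positive definite matrix, and let each $B_{k+1}$ be any positive semidefinite matrix satisfying (1.2). Then $y_k^Ts_k>0$ for all $k$, and $\{x^k\}$ converges to an interior point of $\Omega$ at which $\|F\|\ge1/2$.*

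*Proof.* All smallness conditions on $\varepsilon$ below depend only on the scalar parameters. We prove by induction that

$$0<u_k\le2U,\qquad\delta_*/4\le v_k\le\delta_*,\qquad0<p_k\le u_k/3.$$

The first two bounds give $g_1^k=1+O(\varepsilon)$. In particular $0<p_0\le2/\mu\le u_0/3$, so the claim holds for $k=0$.

Assume the claim up to $k$. Then $q_k=\varepsilon u_k/\nu$. The skew-symmetric part of $F$ does not contribute to $\langle F(x^k+d^k)-g^k,d^k\rangle$, so (3.1) gives

$$-\langle F(x^k+d^k),d^k\rangle\ge\big(\nu-5\varepsilon^5(2U)^4\big)\|d^k\|^2\ge\lambda\nu\|d^k\|^2.$$

Thus $\alpha_k=1$. Since $F(z^k)=(1+O(\varepsilon),\ \varepsilon(u_k-p_k))$, we obtain

$$\frac{\varepsilon u_k}2\le\sigma_k\le2\varepsilon u_k,\qquad\frac{\varepsilon^2u_k^2}{4\nu}\le h_k\le\frac{u_k}2.\tag{4.3}$$

Also $\sum_{j\le k}\sigma_jh_j\le4\varepsilon Uu_0\le\delta_*/4$. Hence (4.2) applies, $u_k/2\le u_{k+1}<u_k$, and $\delta_*/4\le v_{k+1}<v_k$.

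The secant pair satisfies

$$0<y_k^Ts_k=\varepsilon^5h_k(u_k^5-u_{k+1}^5)\le5\varepsilon^5u_k^4h_k^2,$$
$$(y_k)_1=\varepsilon\sigma_kh_k-\varepsilon^5(u_k^5-u_{k+1}^5)\ge\varepsilon^2u_kh_k/4.$$

By (1.2) and the Cauchy–Schwarz inequality for $B_{k+1}$,

$$(B_{k+1})_{11}\ge\frac{(y_k)_1^2}{y_k^Ts_k}\ge\frac1{80\,\varepsilon u_k^2}.$$

Therefore $0<p_{k+1}\le160\,\varepsilon u_k^2\le u_{k+1}/3$, which completes the induction.

By (4.3), $u_k\to0$. The sequence $v_k$ decreases to some $v_\infty\ge\delta_*/4$, and $F(x^k)\to(1-\varepsilon v_\infty,0)$. □

In Problem 1 a single secant pair forces the next matrix to be large. To reach the threshold of Theorem 3.4, we make BFGS accumulate the effect of many pairs. Let $J(u,v)=(-v,u)$.

**Lemma 4.2.** *Let $B_k$ be a positive definite $2\times2$ matrix, updated by (2.5) with $s_k=-h_k\hat s_k$ and $y_k=-h_k\hat y_k$, where $h_k>0$ and $\hat s_k=(1,\sigma_k)$. Put*

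$$a_k=\hat y_k^T\hat s_k,\qquad b_k=(\hat y_k)_2,\qquad m_k=\frac{\det B_k}{\hat s_k^TB_k\hat s_k},\qquad\omega_k=\sigma_{k+1}-\sigma_k.$$

*Then $(B_k)_{11}\ge m_k\sigma_k^2$. If $a_k>0$, then $B_{k+1}$ is positive definite and*

$$\frac1{m_{k+1}}=\frac{(1+b_k\omega_k/a_k)^2}{m_k}+\frac{\omega_k^2}{a_k}.\tag{4.4}$$

*In particular, the choice $\omega_k=-b_k/(m_k+b_k^2/a_k)$ gives $m_{k+1}=m_k+b_k^2/a_k$.*

*Proof.* Computing in the basis $\hat s_k,(0,1)$, which has determinant one, we find

$$B_k-\frac{B_k\hat s_k\hat s_k^TB_k}{\hat s_k^TB_k\hat s_k}=m_k(J\hat s_k)(J\hat s_k)^T.$$

This proves the first assertion. It also gives
$$B_{k+1}=m_k(J\hat s_k)(J\hat s_k)^T+\hat y_k\hat y_k^T/a_k.$$
Hence $\det B_{k+1}=a_km_k$ and
$$\hat s_{k+1}^TB_{k+1}\hat s_{k+1}=m_k\omega_k^2+(a_k+b_k\omega_k)^2/a_k.$$
Dividing gives (4.4), and the last assertion follows by substitution. □

**Problem 2.** We prescribe a run first and construct $F$ afterwards, as in the counterexamples of Dai [13] and Mascarenhas [14] for nonconvex minimization.

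Fix $\theta\in(1,2]$, $\lambda'\in(\lambda,1)$, a positive definite $B_0$ and a large integer $N$. Write $K=N+k$ and put

$$\eta=\frac{\theta-1}{10},\quad\gamma=2+3\eta,\quad\varepsilon=N^{-2},\quad\tau_k=K^{-1-\eta},\quad\Gamma_k=1-\sum_{j<k}\tau_j.$$

Let $\xi_0=N^{-3}$ and $\xi_k=K^{-\theta}$ for $k\ge2$. Start from $x^0=(0,\delta_*)$. For even $k$ prescribe

$$\sigma_k=\sqrt{\tau_k},\qquad g^k=\Gamma_k(1,\sigma_k/\lambda'),\tag{4.5}$$
$$g^{k+1}=g^k+\varepsilon Js_k+\varepsilon^2\xi_ks_k,\qquad\sigma_{k+1}=\sigma_k-\frac{b_k}{m_k+b_k^2/a_k}.\tag{4.6}$$

For every $k$, define $d^k$ and $x^{k+1}$ by (4.1) and (4.2). Put $z^k=x^k+d^k$ and $y_k=g^{k+1}-g^k$, and update $B_k$ by (2.5). The data to be interpolated are

$$F(x^k)=g^k,\qquad F(z^k)=\Gamma_k(1,\sigma_k),\qquad F(x^*)=0\ \text{ at }\ x^*=(-1-1/\mu,\ 1).\tag{4.7}$$

**Theorem 4.3.** *For every $\theta>1$ and every positive definite $B_0$, there are a Lipschitz mapping $F:\mathbb R^2\to\mathbb R^2$, a constant $\varkappa>0$ and a point $x^0\in\Omega$ with the following properties.*

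*(i) For all $x,x'\in\mathbb R^2$,*
$$\langle F(x)-F(x'),x-x'\rangle\ge\varkappa\min\{\|x-x'\|^2,\|x-x'\|^{2+\theta}\}.$$

*(ii) $F$ has a unique zero, which lies in the interior of $\Omega$.*

*(iii) Algorithm 2.1 with rule (P) and the BFGS update converges to an interior point of $\Omega$ at which $\|F\|\ge1/2$.*

*Proof.* Property (i) becomes weaker as $\theta$ increases, so we may assume $\theta\le2$ and use Problem 2. The symbols $O$, $o$ and $\asymp$ refer to $N\to\infty$, uniformly in all indices. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. Note that $\Gamma_k=1-o(1)$.

*Step 1: the recursion.* We show by induction that the recursion is well defined and that $m_k\ge K^\gamma$ for even $k\ge2$. Let $k$ be even, and assume this inequality if $k\ge2$. The estimates below use only this inequality and the explicit values (4.5), so their constants do not accumulate.

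If $k=0$, then $p_0\in(0,1/\mu)$ is independent of $N$, and $0<h_0=O(1)$. If $k\ge2$, Lemma 4.2 gives $p_k=O(K^{-1-2\eta})$. Hence the estimates

$$p_j=o(\tau_j),\qquad q_j=(1+o(1))\frac{\sigma_j}{\lambda'\nu},\qquad h_j=(1+o(1))\frac{\tau_j}{\lambda'\nu}\tag{4.8}$$

hold for $j=k\ge2$. The estimate for $q_j$ also holds for $j=0$. In both cases $y_k=O(\varepsilon h_k)=o(\tau_k)$.

By (4.6), $a_k=\varepsilon^2\xi_k(1+\sigma_k^2)$ and $\varepsilon\le b_k\le2\varepsilon$. Lemma 4.2 gives

$$m_{k+1}\ge m_k+\frac1{2\xi_k}\ge K^\gamma+\tfrac12K^\theta,\qquad0<\sigma_k-\sigma_{k+1}\le K^{-\gamma}.$$

For $k=0$ we used $\xi_0=N^{-3}$ and $\gamma<3$. Since $g^{k+1}=g^k+o(\tau_k)$, it follows that (4.8) holds for $j=k+1$.

Next, (4.5) gives $y_{k+1}=g^{k+2}-g^k-y_k=(-2\tau_k,0)+o(\tau_k)$. Therefore

$$a_{k+1}\asymp1,\qquad b_{k+1}=O(1),\qquad\omega_{k+1}=O(K^{-(3+\eta)/2}).$$

By (4.4),

$$\frac1{m_{k+2}}\le\frac{1+O(K^{-3/2})}{K^\gamma+K^\theta/2}+O(K^{-3-\eta})=\frac{1+O(K^{-1+2\eta})}{K^\gamma+K^\theta/2}.$$

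Since $\theta=1+10\eta$ and $(K+2)^\gamma-K^\gamma=O(K^{1+3\eta})$, for large $N$ we obtain

$$m_{k+2}\ge K^\gamma+\tfrac12K^{\theta}-O(K^{1+5\eta})\ge(K+2)^\gamma.$$

This completes the induction, and (4.8) holds for all $j\ge1$. We also record that, for all $k\ge0$,

$$\Gamma_{k+1}\sigma_{k+1}-\Gamma_k\sigma_k=o(\tau_k),\quad g_2^{k+1}-g_2^k=o(\tau_k),\quad0<\sigma_k\le\sigma_0,\quad g^k_2\le g^0_2.\tag{4.9}$$

*Step 2: the data are monotone.* Call $\{x^k,x^{k+1}\}$ a *flat pair* if $k$ is even. For two data points $P,P'$ in (4.7), write $\Delta P=P-P'$ and $\Delta F=F(P)-F(P')$. We claim that every pair that is not flat satisfies

$$\langle\Delta F,\Delta P\rangle\ge2\varepsilon^2\big(\|\Delta F\|^2+\|\Delta P\|^2\big).\tag{4.10}$$

(a) Let the pair be $(z^j,z^k)$ or a nonflat pair $(x^j,x^k)$, where $1\le j<k$. Put $T=\Gamma_j-\Gamma_k\ge\tau_j$. By (4.8) and (4.9), $(\Delta P)_1\asymp T$, and the second components of $\Delta P$ and $\Delta F$ are $o(T)$.

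For $(z^j,z^k)$ we have $(\Delta F)_1=T$. For $(x^j,x^k)$, note that $g_1^i=\Gamma_i$ for even $i$ and $g^i_1=\Gamma_{i-1}+o(\tau_i)$ for odd $i$. If $k$ is odd, then $j\le k-2$ because the pair is not flat. Hence
$$(\tfrac12-o(1))T\le(\Delta F)_1\le(2+o(1))T.$$
In both cases (4.10) holds for large $N$.

(b) Let the pair be $(x^i,z^j)$, where $i\ge1$ and $j\ge0$. By (4.2),

$$x^{j+1}-z^j=q_j'\,(-\sigma_j,1),\qquad q'_j=\frac{q_j-\sigma_jp_j}{1+\sigma_j^2}\asymp\sigma_j.\tag{4.11}$$

For $j=0$, the last relation uses $p_0<1/\mu<1/(\lambda'\nu)$. Also,

$$g^{j+1}-F(z^j)=\big(O(\tau_j),\ (1/\lambda'-1+o(1))\sigma_j\big).$$

Add the differences $x^i-x^{j+1}$ and $g^i-g^{j+1}$ to these two vectors. If $i=j+1$ or $\{x^i,x^{j+1}\}$ is flat, the added terms are $O(\tau_j)=o(\sigma_j)$, and we put $T=0$. Otherwise they are described by (a), with $T=|\Gamma_i-\Gamma_{j+1}|$. Thus

$$\Delta P=(\pm A_1T,\ A_2\sigma_j)+o(T+\sigma_j),\qquad\Delta F=(\pm A_3T,\ A_4\sigma_j)+o(T+\sigma_j),$$

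where the two signs agree and $A_1,\dots,A_4\asymp1$. Again (4.10) follows.

(c) The remaining pairs contain $x^*$ or $x^0$, or have the form $(z^0,z^k)$. All data are $O(1)$, and $\varepsilon^2=o(\tau_0^2)$. It therefore suffices to bound $\langle\Delta F,\Delta P\rangle$ below by a fixed positive multiple of $\tau_0^2$.

- Every data point $P\ne x^*$ has $P_1\ge-1/\mu-o(1)$ and $F(P)=(1,0)+o(1)$. Thus $\langle F(P),P-x^*\rangle\ge1-o(1)$.
- For $(x^0,z^0)$, the product is $(1/\lambda'-1)\sigma_0q_0\asymp\tau_0$.
- For $(x^0,x^k)$ with $k\ge2$, and for $(x^0,z^k)$ with $k\ge1$, we have $(\Delta P)_1\ge h_0\ge p_0$ and $(\Delta F)_1\ge\tau_0$. Both second components are nonnegative, by (4.2) and (4.9).
- For $(z^0,z^k)$ with $k\ge1$, put $T=1-\Gamma_k\ge\tau_0$. Then $(\Delta F)_1=T$, and $(\Delta P)_1\asymp T$ by (4.8) and (4.11). Moreover $0\le(\Delta F)_2=o(T)$ and $(\Delta P)_2\ge q_k-q_0=o(T)$.

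This proves (4.10). In particular, the prescription (4.7) is consistent.

*Step 3: extension.* Put $\Psi(u,v)=(\varphi(u),\psi(v))$, where the Lipschitz functions $\varphi,\psi$ vanish at $0$ and have the following slopes. For even $k$, $\varphi'=\varepsilon^2\xi_k$ on $(u_{k+1},u_k)$ and $\psi'=\varepsilon^2\xi_k$ on $(v_{k+1},v_k)$. Elsewhere both slopes equal $\varepsilon^2$. Thus $\Psi$ is $\varepsilon^2$-Lipschitz.

On the data points define $G=F-\varepsilon J-\Psi$. On a flat pair, $\Delta G=0$ by (4.6). On any other pair, (4.10) and $\|\Delta G\|\le\|\Delta F\|+\|\Delta P\|$ give

$$\langle\Delta G,\Delta P\rangle\ge\varepsilon^2\big(\|\Delta F\|^2+\|\Delta P\|^2\big)\ge\tfrac12\varepsilon^2\|\Delta G\|^2.$$

Hence $P\mapsto P-\varepsilon^2G(P)$ is nonexpansive on the data points.

Kirszbraun's theorem [15] states that a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Its use for monotone mappings goes back to Minty [16]. Let $Q$ be such an extension, and define

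$$F(x)=\varepsilon^{-2}(x-Q(x))+\varepsilon Jx+\Psi(x).$$

This mapping is Lipschitz and satisfies (4.7). Moreover, $F-\Psi$ is monotone.

*Step 4: the run.* For large $N$, we have $g_1^k\ge1/2$ and $\sum_k\sigma_kh_k=O(\sigma_0)<\delta_*/2$. Thus $\delta_*/2<v_k\le\delta_*$. Since $\nu\le\mu$ and $\lambda<\lambda'<1$,

$$\lambda\nu p_k\le\lambda g^k_1\le\Gamma_k,\qquad\lambda\nu q_k\le\Gamma_k\sigma_k.$$

Consequently
$$-\langle F(z^k),d^k\rangle=\Gamma_k(p_k+\sigma_kq_k)\ge\lambda\nu\|d^k\|^2,$$
so every unit step is accepted. The algorithm applied to $F$ therefore reproduces the prescribed sequence. As $\sum h_k<\infty$, this sequence converges to an interior point at which $F_1\ge1/2$. This proves (iii).

*Step 5: uniform monotonicity.* Now fix $N$, and let constants depend on it. Call the intervals $[u_{k+1},u_k]$ with even $k\ge2$ *flat intervals*. On such an interval, $\varphi'=\varepsilon^2K^{-\theta}\ge C^{-1}h_k^\theta$. Outside these intervals, $\varphi'\ge C^{-1}$. By (4.8), each flat interval is at most twice as long as either neighbouring interval of odd index.

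Let $X$ be any interval of length $\ell$.

Suppose first that $X$ meets at least two flat intervals. Each of them then has an odd neighbour contained in $X$. Hence at least one fifth of $X$ lies outside the flat intervals, and $\int_X\varphi'\ge C^{-1}\ell$.

Suppose next that $X$ meets at most one flat interval. Either half of $X$ lies outside it, which gives the same bound, or half of $X$ lies inside it. In the latter case $h_k\ge\ell/2$, and so $\int_X\varphi'\ge C^{-1}\ell^{1+\theta}$.

Thus $\int_X\varphi'\ge C^{-1}\min\{\ell,\ell^{1+\theta}\}$ in all cases. The same argument applies to $\psi$, whose intervals have the lengths $\sigma_kh_k\le h_k$ and the same comparability property. Applying these bounds to the coordinate of $x-x'$ with the larger absolute value proves (i) for $\Psi$, and hence for $F$. Property (ii) follows from (i) and $F(x^*)=0$. □

## 5. Conclusions

For solvable bound constrained equations with a Lipschitz monotone mapping on $\mathbb R^n$, the secant equation along the projected step can replace a bound on the positive semidefinite matrices, provided that the active variables are removed by a Schur complement. At least one of any two consecutive directions then has a uniform quality.

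The principal submatrix loses this property. With BFGS it still gives convergence for Lipschitz gradients of convex functions and for uniform monotonicity of order at most 3, and the order 3 is sharp among Lipschitz mappings. In both counterexamples no iterate $x^k$ touches a bound; it is enough that one variable is classified as active.

Two questions remain. The mapping in Theorem 4.3 is only shown to be Lipschitz, and the threshold may be larger for smoother mappings. We also do not know whether Theorem 3.4(ii) holds for the DFP update.
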